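\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\mle}{\widehat{\theta}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\title{Prescribed Relative Entropy and the Limits of Entropic Normality for the Maximum Likelihood Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For standardized i.i.d.\ sums, the relative entropy to the Gaussian law is non-increasing in the sample size and tends to zero once it is finite. This paper shows that for the normalized maximum likelihood estimator (MLE) the same quantity can be prescribed almost at will. Given any sequence $a_n\in(0,\infty]$ that decays at most exponentially, we construct a smooth and arbitrarily small perturbation of the Gaussian location model in which, at the true parameter $0$, this relative entropy equals $a_n$ for every $n$. The standardized score is within any preassigned relative entropy of the Gaussian law, uniformly in the parameter. Hence the smoothness assumption in the entropic central limit theorem of Barnes and Dytso cannot be replaced by Barron's finite-entropy condition, and the monotonicity that they ask about fails in general. We also find the exact threshold when the score densities are bounded in $L^p$, $1<p<\infty$, uniformly in the parameter. The MLE can then have a singular component for every $n<p/(p-1)$. On the other hand, if the log-likelihood is uniformly concave with bounded second and third derivatives, as in all our examples, the relative entropy is finite for $n\ge p/(p-1)$ and tends to zero.
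\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be i.i.d.\ observations from the member $f(x|\theta_0)$ of a family of densities indexed by a real parameter, and let $\mle_n$ be the maximum likelihood estimator (MLE). In a regular model with Fisher information $I$, the normalized error $Z_n=\sqrt{nI(\theta_0)}\,(\mle_n-\theta_0)$ converges in distribution to a standard normal variable $Z$. Barnes and Dytso \cite{BD} proved that a smoothed version of $Z_n$ converges in relative entropy. To obtain $D(Z_n\|Z)\to0$ without smoothing, they assume a uniform bound on the Fisher information, or on the derivative, of the density of $Z_n$. They also ask whether, and when, $D(Z_n\|Z)$ is monotone in $n$.

For the sample mean, one finite value of the relative entropy is enough for convergence \cite{Barron}. Since $Z_n$ is to first order a normalized sum of scores, one may hope that a finite-entropy condition, on the score or on $Z_n$, can replace the assumption of \cite{BD}.

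The purpose of this paper is to show that it cannot, and to determine how much more is needed. First, we show that every sequence $a_n\in(0,\infty]$ with at most exponential decay is \emph{exactly} the sequence $D(Z_n\|Z)$, at one parameter value, in a smooth and nearly Gaussian model whose scores are all nearly Gaussian in relative entropy. The score densities can even be kept bounded in any given class $L\Psi(L)$ with $\Psi(y)=y^{o(1)}$; Barron's condition corresponds to $\Psi=\log$. Second, we show that a uniform $L^p$ bound on the score densities allows a singular component at all sample sizes below $p/(p-1)$. Finally, we verify that both constructions are optimal within the class of uniformly concave models, to which they belong.

\subsection{Prior Work}
The entropic central limit theorem (CLT) for sums originates with Linnik \cite{Linnik}. Barron \cite{Barron} proved that for standardized i.i.d.\ sums the relative entropy tends to zero if and only if it is finite for some $n$. Monotonicity in $n$ is due to Artstein, Ball, Barthe and Naor \cite{ABBN}. A finite-entropy criterion has recently been obtained for the conditional CLT as well \cite{YYYW}. Central order statistics satisfy an entropic CLT without being monotone \cite{CDR}.

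The closest work on the MLE is \cite{BD}. The obstruction noted there is that an MLE confined to a compact set may have atoms on its boundary. Our examples have no boundary and no atoms. Formulas for the density of the MLE are given in \cite{Skovgaard,HA}. Our positive result, Proposition~\ref{prop:converse}, is the routine direction: it combines the idea behind Skovgaard's formula with the classical Fourier proof of the local limit theorem \cite[Ch.~XV]{Feller}.

The construction uses two old devices. One is the encoding of several observations in the digits of a single number, familiar from the theory of sufficiency \cite{Denny}. The other is a smooth function that is flat but not constant on a Cantor set, in the tradition of Whitney \cite{Whitney}. The outcome, a set of samples of positive measure that meets each level set of the MLE at most once, resembles Katok's example in \cite{Milnor}.

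\subsection{Outline}
Section~\ref{sec:prelim} fixes the class of models, Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:conclusion} lists what remains open.

We write $\phi$ and $\Phi$ for the density and distribution function of $Z$, and $\bar X_n$ for the sample mean. The relative entropy $D(\cdot\|\cdot)$ is in nats, and is infinite when absolute continuity fails. The Lebesgue measure of a set $A$ is $|A|$, and $\|\cdot\|$ without a subscript is the supremum norm. Both $\theta$ and $t$ denote parameter values.

\section{Problem Definition and Some Preliminaries}
\label{sec:prelim}
We consider positive densities $f(x|\theta)$, $\theta\in\bbR$, with laws $P_\theta$. The score is $s_\theta(x)=\partial_\theta\log f(x|\theta)$, and primes on $s$ denote derivatives in $\theta$. Let $I(\theta)=-\bbE_\theta[s'_\theta(X)]$. Under $P_\theta$, we write $q_\theta$ for the density of $s_\theta(X)$, when it exists, and $S_\theta=s_\theta(X)/\sqrt{I(\theta)}$ for the standardized score.

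\subsection{Regularity Conditions}
\begin{defn}[Uniformly concave models]
A model is \emph{uniformly concave} if $\log f(x|\theta)$ is $C^3$ in $\theta$ and there are constants $0<\alpha\le\beta$ such that, for all $x$ and $\theta$,
\begin{equation}
\alpha\le -s'_\theta(x)\le\beta,\qquad |s''_\theta(x)|\le\beta .
\end{equation}
\end{defn}

In such a model $\mle_n$ is the unique zero of the decreasing function $t\mapsto\sum_i s_t(X_i)$. Integrating the inequality $f(x|\theta+h)\ge f(x|\theta)e^{hs_\theta(x)-\beta h^2/2}$ gives
\begin{equation}\label{eq:subg}
\bbE_\theta\big[e^{hs_\theta(X)}\big]\le e^{\beta h^2/2},\qquad h\in\bbR .
\end{equation}
Thus the score is centered and sub-Gaussian, uniformly in $\theta$. The bound $f(x|\theta+h)\le f(x|\theta)e^{hs_\theta(x)}$ justifies differentiation under the integral, so the variance of the score is $I(\theta)\in[\alpha,\beta]$, and $I$ is continuous.

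All our examples lie in a much smaller class.

\begin{defn}[Nearly Gaussian models]
Let $0<\varepsilon\le1/10$. A model on $\bbR$ is \emph{$\varepsilon$-Gaussian} if
\begin{equation}\label{eq:model}
f(x|\theta)=\phi(x-\theta)\,e^{v(\theta,x)},
\end{equation}
where $v$ is $C^\infty$ in $\theta$, $\|\partial_\theta^\mu v\|\le\varepsilon$ for $0\le\mu\le3$, and the score is $C^1$ in $(\theta,x)$ and strictly increasing in $x$.
\end{defn}

Such a model is uniformly concave, has monotone likelihood ratio, and satisfies $f\le1/2$ and $|s'_\theta|\le2$. Its MLE has no atoms, because $\sum_i s_t(X_i)$ has none for any fixed $t$.

\subsection{Remarks on Regularity Conditions}
A uniformly concave model, restricted to a bounded parameter interval $K$, satisfies Assumptions~1 and~2 of \cite{BD}. Indeed, the log-likelihood has the Lipschitz envelope $|s_{\theta_0}(x)|+\beta|K|$, which is sub-Gaussian by \eqref{eq:subg}, and $s'_\theta$ is bounded and $\beta$-Lipschitz. The sub-Gaussian bound and the smoothed entropic CLT of \cite{BD} therefore apply to these restrictions of our examples.

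We maximize the likelihood over all of $\bbR$. Maximizing over $K$ would create atoms at the endpoints, even in the Gaussian location model, and would make $D(Z_n\|Z)$ infinite for a trivial reason. Remark~\ref{rem:local} shows that our phenomenon persists if one maximizes over $K$ and conditions these atoms away.

\section{Main Results}
\label{sec:main}
We begin with the prescription of the whole sequence of relative entropies.

\begin{thm}\label{thm:main}
Let $a_1,a_2,\ldots\in(0,\infty]$ satisfy $a_n\ge c^n$ for some $c>0$ and all $n$. Let $0<\varepsilon\le1/10$, and let $\Psi:[0,\infty)\to[1,\infty)$ be non-decreasing with $\log\Psi(y)/\log y\to0$ as $y\to\infty$. There is an $\varepsilon$-Gaussian model, $C^\infty$ in $(\theta,x)$, such that
\begin{equation}\label{eq:scores}
\sup_\theta D(S_\theta\|Z)\le\varepsilon,\quad
\sup_\theta\int q_\theta\Psi(q_\theta)\le\Psi(2)+1,
\end{equation}
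and such that, at $\theta_0=0$, the score is exactly standard normal and
\begin{equation}
D(Z_n\|Z)=a_n\qquad\text{for every } n\ge1 .
\end{equation}
If $a_n=\infty$, the law of $Z_n$ has a singular continuous component.
\end{thm}
\begin{IEEEproof}
See Section~\ref{sec:proof-main}.
\end{IEEEproof}

For instance, $D(Z_n\|Z)$ can equal $1$ for all $n$, grow as fast as we like, or be infinite exactly when $n$ is prime. It can also tend to zero arbitrarily slowly, or tend to zero while increasing at every second step. So the assumptions on the score in \cite{BD}, even when strengthened by \eqref{eq:scores} and by the finiteness of every $D(Z_n\|Z)$, imply neither convergence nor eventual monotonicity.

The next theorem concerns power weights. It is a lower bound on the sample size at which the MLE must have a density.

\begin{thm}\label{thm:Lp}
Let $1<p<\infty$ and $0<\varepsilon\le1/10$. There is an $\varepsilon$-Gaussian model with $\sup_\theta\|q_\theta\|_p<\infty$ in which, for every $\theta_0$ and every $n<p/(p-1)$, the law of $Z_n$ has a singular continuous component.
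\end{thm}
\begin{IEEEproof}
See Section~\ref{sec:proof-Lp}.
\end{IEEEproof}

Neither theorem can be extended to the next natural case.

\begin{prop}\label{prop:converse}
Suppose that a uniformly concave model has $\sup_\theta\|q_\theta\|_p<\infty$ for some $1<p<\infty$. Then, for every $\theta_0$, $D(Z_n\|Z)$ is finite for all $n\ge p/(p-1)$ and tends to zero.
\end{prop}
\begin{IEEEproof}
See Section~\ref{sec:proof-converse}.
\end{IEEEproof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:converse} together give the following dichotomy.

\begin{cor}\label{cor}
Let $\Psi:[0,\infty)\to[1,\infty)$ be non-decreasing, and suppose that $\log\Psi(y)/\log y$ has a limit in $[0,\infty]$. The condition $\sup_\theta\int q_\theta\Psi(q_\theta)<\infty$ implies $D(Z_n\|Z)\to0$ in all uniformly concave models if and only if this limit is positive.
\end{cor}

\section{Proofs}
\label{sec:proofs}
The idea is as follows. For a given sample size $k$, we squeeze $k$ Cantor sets of positive measure by an increasing map $F$. We do so in such a way that the average $t$ of $F(x_1),\ldots,F(x_k)$, with one point from each set, lies in a null set and determines the digits of every $x_i$. A score equal to $F(x)-t$ would make the MLE singular, but would be singular itself. However, for the MLE to equal $t$, the score at $t$ has to agree with $F(x)-t$ only at the few points whose digits $t$ encodes. Everywhere else the squeezing can be undone.

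\subsection{A Score That Encodes the Sample}
Fix $k\ge1$ and points $b_1,\ldots,b_k$ at mutual distances greater than $1$. Let $\tau$ be their mean. A \emph{system of scales} consists of integers $L_j,M_j\ge1$ and numbers $w_j,e_j\in(0,1]$, $j\ge0$, with
\begin{equation}\label{eq:scales}
w_j\le e_j,\qquad e_{j+1}=\frac{w_j}{8kL_jM_j^k}.
\end{equation}
Set $\delta_j=2^{-j-2}$, $N_j=\prod_{l<j}M_l$, $\ell_0=w_0$, and
\begin{gather}
\ell_{j+1}=\frac{(1-\delta_j)\ell_j}{L_jM_j},\qquad \sigma_j=\frac{w_j}{\ell_j},\qquad h_j=\frac{w_j}{L_j},\notag\\
g_j=\frac{h_j}{2M_j^k}=4ke_{j+1},\qquad r_j=\frac{\delta_j\ell_j}{8L_jM_j^k}.\notag
\end{gather}
Below, a cell of level $j$ has length $\ell_j$ and is squeezed to length $w_j$. Note that $e_{j+1}\le e_j/8$, $\sigma_0=1$, $\sigma_j\ge w_j$, and
\begin{equation}\label{eq:sigma}
\frac{\sigma_{j+1}}{\sigma_j}=\frac{w_{j+1}}{e_{j+1}}\cdot\frac{M_j^{1-k}}{8k(1-\delta_j)}\le\frac16 .
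\end{equation}
Let $\Sigma_{\mu,\nu}=\sum_{j\ge0}h_je_j^{-\mu}r_j^{-\nu}$. As part of the definition, we require that $N_j\to\infty$ and that $\Sigma_{0,1}$ and all the $\Sigma_{\mu,0}$ are finite. Finally, put
\[
W=[\tau-2e_0,\tau+2e_0],\qquad B=\bigcup_{i=1}^k[b_i,b_i+w_0].
\]

\begin{lem}\label{lem:code}
There are a function $u(t,x)\in C^1(\bbR^2)$ vanishing outside $W\times B$, and sets $B\supset A_0(t)\supset A_1(t)\supset\cdots$ that are empty for $t\notin W$, with the following properties.
\begin{enumerate}
\item[(a)] $u=\sum_ju_j$, where $u_j\in C^\infty$ and $\|\partial_t^\mu\partial_x^\nu u_j\|\le C_{\mu,\nu}h_je_j^{-\mu}r_j^{-\nu}$. The constant depends only on $\mu,\nu$.
\item[(b)] $1+\partial_xu\ge0$, and $1+\partial_xu(t,x)\ge\sigma_j$ if $x\notin A_j(t)$.
\item[(c)] For each $j$ there are $N_j^k$ sets, each of measure at most $kw_0/N_j$, such that every $A_j(t)$ lies in one of them.
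\item[(d)] There are a set $\mathcal C\subset B^k$ of positive measure and a null set $E\subset W$ such that, for every $(x_1,\ldots,x_k)\in\mathcal C$, some $t\in E$ solves $\sum_i(x_i-t+u(t,x_i))=0$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
\emph{Step 1: Cells.} The cells of level $0$ are the blocks $[b_i,b_i+w_0]$. Divide each cell of level $j$ into $L_jM_j$ equal slots, numbered from left to right by $aM_j+c$, where $0\le a<L_j$ and $0\le c<M_j$. The \emph{child} $(a,c)$ is the closed interval of length $\ell_{j+1}$ concentric with this slot, and $c$ is its \emph{digit}. The children are the cells of level $j+1$. Each is at distance at least $4r_j$ from the ends of its slot.

\emph{Step 2: Squeezing.} We construct $F_j\in C^\infty(\bbR)$ with $F_j'\ge\sigma_j$, with equality on the cells of level $j$. Start with $F_0(x)=x$. Given $F_j$ and a cell $Q=[x_Q,x_Q+\ell_j]$ in block $i$, define a continuous piecewise affine function $G$ on $Q$ as follows. Within $2r_j$ of the ends of $Q$, let $G=F_j$. On the $r_j$-neighborhood of the child $(a,c)$, let $G$ have slope $\sigma_{j+1}$ and send the left end of the child to
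\begin{equation}\label{eq:offset}
F_j(x_Q)+ah_j+(1+cM_j^{i-1})g_j .
\end{equation}
On the remaining pieces, interpolate linearly.

The offsets from $F_j(x_Q)$ in \eqref{eq:offset} are multiples of $g_j$, increase strictly with the slot number, and lie in $[ah_j+g_j,(a+1)h_j-g_j]$. Also $\sigma_jr_j\le g_j/16$ and $w_{j+1}\le g_j/4$. Each remaining piece has length at most $\ell_{j+1}$, and $G$ rises across it by at least $g_j-w_{j+1}-3\sigma_jr_j\ge w_{j+1}$. Hence $G'\ge\sigma_{j+1}$. On the neighborhood of the child $(a,c)$, both $G$ and $F_j$ take values in $F_j(x_Q)+[ah_j,(a+1)h_j]$. By interpolation, $|G-F_j|\le h_j$ on all of $Q$.

Let $\Delta_Q$ be the convolution of $(G-F_j)1_Q$ with a standard even mollifier of radius $r_j$. It is supported in the interior of $Q$, and $\|\Delta_Q^{(\nu)}\|\le C_\nu h_jr_j^{-\nu}$. Put $F_{j+1}=F_j+\sum_Q\Delta_Q$, summing over the cells of level $j$. Then $F_{j+1}'\ge\sigma_{j+1}$. An even mollifier preserves affine functions, so $F_{j+1}=G$ on each child $Q'$ of $Q$. In particular, $F_{j+1}(Q')\subset F_j(Q)$.

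\emph{Step 3: Decoding.} A \emph{frame} of level $j$ is a tuple $\mathbf Q=(Q_1,\ldots,Q_k)$ of cells of level $j$, with $Q_i$ in block $i$. Its \emph{code} is the array of the digits of the $Q_i$ and of their ancestors. There are $N_j^k$ codes. The interval
\[
T(\mathbf Q)=\tfrac1k\big(F_j(Q_1)+\cdots+F_j(Q_k)\big)
\]
has length $w_j$. If $\mathbf Q'$ consists of the children $(a_i,c_i)$ of the $Q_i$, then $T(\mathbf Q')\subset T(\mathbf Q)$. By \eqref{eq:offset}, the left endpoints of these two intervals differ by $(k+y_j)g_j/k$, where
\begin{equation}\label{eq:label}
y_j=\sum_{i=1}^kc_iM_j^{i-1}+2M_j^k\sum_{i=1}^ka_i .
\end{equation}
The integer $y_j$ takes at most $kL_jM_j^k$ values, and its residue modulo $M_j^k$ determines $c_1,\ldots,c_k$.

Thus, for a frame of level $j$, the sequence $y_0,\ldots,y_{j-1}$ determines both the interval and the code. Suppose that two such frames have different codes, and let $l<j$ be the first index at which their sequences differ. The intervals of their ancestors of level $l+1$ have length $w_{l+1}\le e_{l+1}$, and left endpoints at least $g_l/k=4e_{l+1}$ apart. Therefore
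\begin{equation}\label{eq:sep}
\text{different codes}\ \Longrightarrow\ \operatorname{dist}\big(T(\mathbf Q),T(\widetilde{\mathbf Q})\big)\ge3e_j .
\end{equation}

\emph{Step 4: Squeezing only where needed.} For a cell $Q$ of level $j$, let $T_Q$ be the union of the $T(\mathbf Q)$ over all frames containing $Q$. By mollifying an indicator, choose a smooth $\chi_Q:\bbR\to[0,1]$ that equals $1$ within distance $e_j/2$ of $T_Q$, vanishes beyond distance $e_j$, and has $\|\chi_Q^{(\mu)}\|\le C_\mu e_j^{-\mu}$. For a child $Q'$ we have $T_{Q'}\subset T_Q$ and $e_{j+1}\le e_j/8$, so $\chi_{Q'}\le\chi_Q$. Define
\[
u_j(t,x)=\sum_{Q}\chi_Q(t)\Delta_Q(x),\qquad A_j(t)=\bigcup_{Q:\,\chi_Q(t)>0}Q,
\]
where $Q$ runs over the cells of level $j$. These cells are disjoint, which gives (a) and $u\in C^1$. The support claims hold because $T_Q\subset[\tau,\tau+w_0]$.

For (b), fix $(t,x)$. Let $\chi_l=\chi_Q(t)$ if $x$ lies in a cell $Q$ of level $l$, and $\chi_l=0$ otherwise. Then $1\ge\chi_0\ge\chi_1\ge\cdots\ge0$ and $\partial_xu_l=\chi_l\,(F'_{l+1}-F'_l)(x)$. Hence $1+\sum_{l<j}\partial_xu_l$ is a convex combination of $F_0'(x),\ldots,F_j'(x)$, and is at least $\sigma_j$. Letting $j\to\infty$ gives the first claim. If $x\notin A_j(t)$, the terms with $l\ge j$ vanish, which gives the second.

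For (c), every cell in $A_j(t)$ belongs to a frame whose interval is within $e_j$ of $t$. By \eqref{eq:sep}, all these frames have the same code. In each block, the cells of level $j$ with a given sequence of digits have total length at most $w_0/N_j$.

For (d), let $\mathcal C=\mathcal C_1\times\cdots\times\mathcal C_k$, where $\mathcal C_i$ is the set of points of block $i$ that lie in a cell of every level. Then $|\mathcal C_i|=w_0\prod_j(1-\delta_j)\ge w_0/2$. Let $E=\bigcap_j\bigcup_{\mathbf Q}T(\mathbf Q)$, the union being over frames of level $j$. Counting the values of \eqref{eq:label} and using \eqref{eq:scales},
\[
|E|\le w_j\prod_{l<j}kL_lM_l^k\le8^{-j}w_0\to0 .
\]
For $(x_1,\ldots,x_k)\in\mathcal C$, the point $t=\lim_j\frac1k\sum_iF_j(x_i)$ lies in the interval of every frame containing $(x_1,\ldots,x_k)$. So $t\in E$, and $\chi_Q(t)=1$ for every cell $Q$ containing one of the $x_i$. Hence $x_i+u(t,x_i)=\lim_jF_j(x_i)$, which proves (d).
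\end{IEEEproof}

\subsection{From Scores to Models}
Keep $k$ and the $b_i$ fixed. A sequence of systems of scales, indexed by $m$, is \emph{admissible} if, as $m\to\infty$,
\begin{equation}\label{eq:admissible}
e_0\to0,\quad \Sigma_{0,1}=O(1),\quad \Sigma_{\mu,0}\to0\ \text{ for each }\mu .
\end{equation}
We suppress $m$ in the notation. Fix a bounded open interval $J\ni\tau$, and a compact interval $V$ of positive length disjoint from $\bigcup_i[b_i,b_i+1]$.

\begin{lem}\label{lem:embed}
Consider an admissible sequence and $0<\eta\le1/10$. For all large $m$ there are $\eta$-Gaussian models \eqref{eq:model}, given by functions $v^\lambda$, $\lambda\in[0,1]$, with $v^0=0$ and with compact support in $J\times(B\cup V)$, that have the following properties. The function $v^\lambda$ is $C^\infty$ if $u$ is. The score is $C^1$ in $(\lambda,t,x)$ and satisfies
\begin{equation}\label{eq:slope}
\partial_xs_t(x)\ge
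\begin{cases}
1-\eta, & x\notin A_0(t),\\
\sigma_j, & x\notin A_j(t),\ j\ge1,\\
(1-\lambda)/2, & \text{always.}
\end{cases}
\end{equation}
For every $t$ and every non-decreasing $\Psi\ge0$,
\begin{align}
\int q_t\Psi(q_t)&\le\Psi(2)+k\sum_{j\ge0}\frac{w_0}{N_j}\Psi(1/\sigma_{j+1}),\label{eq:orlicz}\\
D(S_t\|Z)&\le4\eta+k\sum_{j\ge0}\frac{w_0}{N_j}\log(1/\sigma_{j+1}).\label{eq:entropy}
\end{align}
For $\lambda=1$, we have $\mle_k\in E\subset J$ whenever the sample lies in $\mathcal C$.
\end{lem}

\begin{IEEEproof}
Fix $\gamma\in C_c^\infty(J)$ equal to $1$ near $\tau$, and a smooth probability density $\zeta$ supported in $V$. For large $m$, $\gamma=1$ near $W$. Let $U(t,x)=\int_{-\infty}^tu(t',x)\,\rmd t'$ and
\begin{align}
\kappa(t)&=\int\phi(x-t)\big(e^{\lambda\gamma(t)U(t,x)}-1\big)\,\rmd x,\notag\\
v^\lambda(t,x)&=\lambda\gamma(t)U(t,x)+\log\Big(1-\frac{\kappa(t)\zeta(x)}{\phi(x-t)}\Big).\label{eq:v}
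\end{align}
By Lemma~\ref{lem:code}(a) and \eqref{eq:admissible}, the functions $\gamma U$ and $\kappa$, and each of their $t$-derivatives, tend to zero uniformly in $(\lambda,t,x)$. So the logarithm is well defined for large $m$, and tends to zero with each of its derivatives in $(t,x)$. In particular, $\|\partial_t^\mu v^\lambda\|\le\eta$ for $\mu\le3$ and large $m$. The two terms of \eqref{eq:v} have disjoint supports, so
\[
f(x|t)=\phi(x-t)e^{\lambda\gamma(t)U(t,x)}-\kappa(t)\zeta(x),
\]
which integrates to one. The smoothness claims are clear from \eqref{eq:v}.

The score is $s_t(x)=x-t+\lambda u(t,x)+\rho(t,x)$, where $\rho$ is the sum of $\lambda\gamma'U$ and the $t$-derivative of the logarithm. The function $\rho$ vanishes near $W\times B$, so the last claim of the lemma follows from Lemma~\ref{lem:code}(d). Since $\|\partial_xU\|\le4e_0\|\partial_xu\|\to0$, we have $\|\partial_x\rho\|\le\eta$ for large $m$. Thus $\partial_xs\ge1-\eta$ outside $W\times B$, while $\partial_xs=(1-\lambda)+\lambda(1+\partial_xu)$ on $W\times B$. Now \eqref{eq:slope} follows from Lemma~\ref{lem:code}(b).

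As $|A_j(t)|\le kw_0/N_j\to0$, the derivative $\partial_xs_t$ is positive almost everywhere. Hence $s_t$ is strictly increasing, $q_t$ exists, and
\[
q_t(s_t(x))=\frac{f(x|t)}{\partial_xs_t(x)}\le\frac1{\partial_xs_t(x)}\quad\text{for a.e. }x.
\]
Splitting $\bbE_t[\Psi(q_t(s_t(X)))]$ over the complement of $A_0(t)$ and the sets $A_j(t)\setminus A_{j+1}(t)$ gives \eqref{eq:orlicz}. Next,
\begin{align*}
D(S_t\|Z)={}&\tfrac12\log I(t)+\tfrac12\big(1-\bbE_t[(X-t)^2]\big)\\
&+\bbE_t[v^\lambda(t,X)]-\bbE_t[\log\partial_xs_t(X)] .
\end{align*}
Since $I(t)\le1+\eta$ and $\bbE_t[(X-t)^2]\ge e^{-\eta}$, the first three terms add up to at most $2\eta$. The same splitting, with $-\log(1-\eta)\le2\eta$, bounds the last term and gives \eqref{eq:entropy}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}
Here $\theta_0=0$. All perturbations will vanish near $\theta=0$, so the $X_i$ are standard normal, $I(0)=1$, and $D(Z_n\|Z)=D(\mle_n\|\bar X_n)$. Let $\phi_n$ be the density of $\bar X_n$. We will use the following consequence of concavity:
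\begin{equation}\label{eq:sign}
s_t(x)\equiv x-t\ \Longrightarrow\ \operatorname{sgn}(\mle_n-t)=\operatorname{sgn}(\bar X_n-t).
\end{equation}

\subsubsection{Choice of Scales}
Let $\Psi_1(y)=\max\{\Psi(y),\log(e+y)\}$ and $\omega(z)=\sup_{y\ge1/z}\log\Psi_1(y)/\log y$. Then $\omega>0$, and $\omega(z)\downarrow0$ as $z\downarrow0$. Define $z_1=1/2$ and
\[
z_{i+1}=z_i^{K_i},\qquad K_i=\max\big\{2,\lfloor(4\omega(z_i))^{-1/3}\rfloor\big\}.
\]
The $K_i$ are non-decreasing and tend to infinity. For large $i$ we have $K_iK_{i+1}K_{i+2}\,\omega(z_{i+3})\le1/4$, and hence $\Psi_1(1/z_{i+3})\le z_i^{-1/4}$.

For large $m$, put $w_j=z_{m+j}$ for $j\ge-2$, and
\[
e_0=w_{-1},\quad L_j=1,\quad M_0=1,\quad M_j=1/w_{j-1}\ \ (j\ge1).
\]
For $j\ge1$, induction gives $N_j\le1/w_{j-1}$, so $\ell_j\ge w_0/(2N_j)\ge w_{j-1}^2/2$. Consequently,
\[
e_j\ge\frac{w_{j-1}^{k+1}}{8k}\ge w_{j-1}^{k+3},\qquad r_j\ge\frac{w_{j-1}^{k+2}}{2^{j+6}}\ge w_{j-1}^{k+3}.
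\]
The bound on $e_j$ also holds for $j=0$. Thus $w_j\le e_j$ for large $m$, and
\[
h_je_j^{-\mu}r_j^{-\nu}\le w_{j-1}^{\,K_{m+j-1}-(k+3)(\mu+\nu)}
\]
whenever $j\ge1$ or $\nu=0$. Also $h_0/r_0=32$. So the sequence is admissible and every $\Sigma_{\mu,\nu}$ is finite. In particular, $u\in C^\infty$. Finally, for $j\ge0$,
\begin{equation}\label{eq:tradeoff}
\frac{w_0}{N_j}\le w_{j-2},\qquad \Psi_1(1/\sigma_{j+1})\le w_{j-2}^{-1/4}.
\end{equation}
The first bound is clear for $j\le1$ and follows from $N_j\ge M_{j-1}$ otherwise. The second follows from $\sigma_{j+1}\ge w_{j+1}$. Hence the series in \eqref{eq:orlicz} and \eqref{eq:entropy} tend to zero as $m\to\infty$.

\subsubsection{Acting on One Sample Size}
The next lemma lets us move the relative entropy at sample size $k$ from $0$ to $\infty$, while keeping it small at all other sample sizes.

\begin{lem}\label{lem:one}
Let $k\ge1$, $R\ge0$, and let $J\subset(0,R+1)$ be an open interval. There are functions $v^\lambda\in C_c^\infty(J\times\bbR)$, $\lambda\in[0,1]$, that define $\varepsilon$-Gaussian models satisfying \eqref{eq:scores}, and that vanish for $|x|\le k$ if $k\ge2$. The values $d_n(\lambda)$ of $D(Z_n\|Z)$ in these models have the following properties.
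\begin{enumerate}
\item[(i)] Each $d_n$ is finite and continuous on $[0,1)$, and $d_n(0)=0$.
\item[(ii)] For $\lambda=1$ the law of $Z_k$ has a singular component, and $d_k(\lambda)\to\infty$ as $\lambda\to1$.
\item[(iii)] For all $n\ne k$ and $\lambda\in[0,1]$, with $C_R=4+(R+1)^2$,
\[
d_n(\lambda)\le C_R\,n\sqrt{P_0(\bar X_n\in J)} .
\]
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Fix $\tau\in J$. If $k=1$, let $b_1=\tau$. If $k\ge2$, choose $b_i$ with mean $\tau$, mutual distances greater than $1$, and $|b_i|>k+1$, so that
\begin{equation}\label{eq:generic}
\text{no average of fewer than $k$ of the $b_i$ equals }\tau,
\end{equation}
repetitions being allowed. This is possible because \eqref{eq:generic} removes only finitely many proper affine subspaces from the hyperplane $\sum_ib_i=k\tau$. Take $V\subset(k,\infty)$, and apply Lemma~\ref{lem:embed} with $\eta=\varepsilon/5$ and the scales above. For large $m$, \eqref{eq:scores} holds. All further conditions on $m$ will be independent of $n$ and $\lambda$.

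By \eqref{eq:sign}, $\mle_n\in J$ if and only if $\bar X_n\in J$, and $\mle_n=\bar X_n$ otherwise. So if $\mle_n$ has a density $\widehat p$ on $J$, then
\begin{equation}\label{eq:dn}
d_n(\lambda)=\int_J\widehat p\,\log(\widehat p/\phi_n).
\end{equation}

(i) For $\lambda<1$, \eqref{eq:slope} shows that $s_t$ is a diffeomorphism of $\bbR$. Hence
\[
P_0(\mle_n\le t)=\bbE_0\Big[\Phi\Big(s_t^{-1}\Big(-\sum_{i=2}^ns_t(X_i)\Big)\Big)\Big].
\]
The $t$-derivative of the integrand is continuous in $(\lambda,t)$ and bounded by $2n/(1-\lambda)$. So $\widehat p$ exists and is continuous in $(\lambda,t)\in[0,1)\times\bbR$. Now use \eqref{eq:dn} and $v^0=0$.

(ii) For $\lambda=1$, the estimator $\mle_k$ falls in the null set $E$ with positive probability, so $d_k(1)=\infty$. For every sample, $\mle_k$ is continuous in $\lambda$. The limit follows from the lower semicontinuity of relative entropy under weak convergence.

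(iii) Consider the decreasing events $\mathcal G_{-1}=\{\mle_n\in J\}$ and
\[
\mathcal G_j=\{X_i\in A_j(\mle_n)\text{ for all }i\le n\},\qquad j\ge0 .
\]
We claim that, for large $m$,
\begin{equation}\label{eq:Gj}
P_0(\mathcal G_j)\le w_{j-2}\qquad(j\ge0,\ n\ne k).
\end{equation}
Suppose that $n<k$. On $\mathcal G_0$ we have $\mle_n\in W$ and all $X_i\in B$. So $\bar X_n$ is within $w_0$ of an average of $n$ of the $b_i$. By the likelihood equation, it is also within $\|u\|+2e_0$ of $\tau$. For large $m$ this contradicts \eqref{eq:generic}, so $\mathcal G_0$ is empty. Suppose that $n>k$. On $\mathcal G_j$, the points $X_1,\ldots,X_{k+1}$ all lie in one of the sets of Lemma~\ref{lem:code}(c). Therefore
\[
P_0(\mathcal G_j)\le N_j^k\Big(\frac{kw_0}{N_j}\Big)^{k+1}=k^{k+1}w_0^k\cdot\frac{w_0}{N_j},
\]
and \eqref{eq:Gj} follows from \eqref{eq:tradeoff}.

On $\mathcal G_{j-1}\setminus\mathcal G_j$, $j\ge0$, some $X_i$ lies outside $A_j(\mle_n)$. For this $i$, implicit differentiation and \eqref{eq:slope} give $\partial\mle_n/\partial x_i\ge\sigma_j/(4n)$. With the other observations fixed, $\mle_n$ is a non-decreasing $C^1$ function of $x_i$. A change of variables and $\phi\le1/2$ then give, for every Borel set $A$,
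\[
P_0\Big(\mle_n\in A,\ \frac{\partial\mle_n}{\partial x_i}\ge\frac{\sigma_j}{4n}\Big)\le\frac{2n}{\sigma_j}|A| .
\]
Summing over $i$, the law of $\mle_n$ on the event $\mathcal G_{j-1}\setminus\mathcal G_j$ has a density $\widehat p_j\le2n^2/\sigma_j$. Let $\pi_j=\int\widehat p_j$ and $\bar\pi=P_0(\bar X_n\in J)$. By \eqref{eq:Gj}, $\bigcap_j\mathcal G_j$ is null, so $\widehat p=\sum_j\widehat p_j$ on $J$ and $\sum_j\pi_j=\bar\pi$. Apply the log-sum inequality in \eqref{eq:dn} with $\phi_n=\sum_j2^{-j-1}\phi_n$, and use $2^j\le1/\sigma_j$:
\begin{align*}
d_n(\lambda)&\le\sum_{j\ge0}\int_J\widehat p_j\log\frac{2^{j+1}\widehat p_j}{\phi_n}\\
&\le\bar\pi\log\frac{4n^2}{\inf_J\phi_n}+2\sum_{j\ge0}\pi_{j+1}\log\frac1{\sigma_{j+1}} .
\end{align*}
The first logarithm is at most $3n+n(R+1)^2/2$. By \eqref{eq:Gj}, $\pi_{j+1}\le\min\{\bar\pi,w_{j-2}\}\le\sqrt{\bar\pi w_{j-2}}$. By \eqref{eq:tradeoff}, the second term is then at most $2\sqrt{\bar\pi}\sum_{j\ge0}w_{j-2}^{1/4}$, which is at most $\sqrt{\bar\pi}$ for large $m$. This proves (iii).
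\end{IEEEproof}

\subsubsection{Acting on All Sample Sizes}
Choose $R\ge0$ with $\liminf_na_n^{1/n}\ge e^{-R^2/4}$. For an interval $J_k\subset(R+\frac1{k+1},R+\frac1k)$,
\[
P_0(\bar X_n\in J_k)\le|J_k|\sqrt n\,\exp\Big(-\frac n2\Big(R+\frac1{k+1}\Big)^2\Big).
\]
We may therefore take $J_k$ open and so short that, for all $n$,
\begin{equation}\label{eq:short}
C_R\,n\sqrt{P_0(\bar X_n\in J_k)}\le2^{-k-1}\min\{a_n,1\}.
\end{equation}
Let $v_k^\lambda$ and $d_{n,k}(\lambda)$ be given by Lemma~\ref{lem:one} for $k$ and $J_k$. For $\boldsymbol\lambda=(\lambda_1,\lambda_2,\ldots)\in[0,1]^{\mathbb N}$, put $v=\sum_kv_k^{\lambda_k}$. The sum is locally finite in $x$, so $v\in C^\infty$. The $J_k$ are disjoint. At each $\theta$, the function $v$ and its derivatives thus agree with those of a single term, or vanish. Hence $v$ defines an $\varepsilon$-Gaussian model that satisfies \eqref{eq:scores}, with $f(x|0)=\phi(x)$ and $s_0(x)=x$.

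By \eqref{eq:sign}, $\mle_n=\bar X_n$ when $\bar X_n\notin\bigcup_kJ_k$. When $\bar X_n\in J_k$, the MLE lies in $J_k$ and equals the MLE of the model defined by $v_k^{\lambda_k}$ alone. It follows that
\begin{equation}\label{eq:additive}
D(Z_n\|Z)=D_n(\boldsymbol\lambda):=\sum_{k\ge1}d_{n,k}(\lambda_k).
\end{equation}
All terms are nonnegative, and the term with index $k\ne n$ is at most $2^{-k-1}\min\{a_n,1\}$.

If $a_n=\infty$, set $\lambda_n=1$. Then the law of $Z_n$ has a singular component, which has no atoms, and $D_n=\infty$. Let $\mathcal F=\{n:a_n<\infty\}$. For $n\in\mathcal F$, choose $\bar\lambda_n<1$ with $d_{n,n}(\bar\lambda_n)\ge a_n$. Each $D_n$, $n\in\mathcal F$, is finite and continuous on $\Omega=\prod_{n\in\mathcal F}[0,\bar\lambda_n]$ with the product topology, because \eqref{eq:additive} converges uniformly.

Define a continuous map of $\Omega$ into itself by replacing each $\lambda_n$ with the point of $[0,\bar\lambda_n]$ nearest to $\lambda_n+a_n-D_n(\boldsymbol\lambda)$. By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Let $\boldsymbol\lambda$ be one. If $D_n(\boldsymbol\lambda)<a_n$, then $\lambda_n=\bar\lambda_n$, and so $D_n(\boldsymbol\lambda)\ge a_n$. If $D_n(\boldsymbol\lambda)>a_n$, then $\lambda_n=0$, and so $D_n(\boldsymbol\lambda)\le a_n/2$. Both cases are contradictory. Hence $D_n(\boldsymbol\lambda)=a_n$ for every $n$, and Theorem~\ref{thm:main} is proved.

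\begin{rem}\label{rem:local}
If $\liminf_na_n^{1/n}\ge1$, we can take $R=0$. By \eqref{eq:short}, at least half of $D(Z_n\|Z)$ then comes from the range $0<Z_n<n^{-1/2}$, so the effect lies at the center of the distribution. Also, for any $R$, suppose that the likelihood is maximized over a compact interval $K\supset[-1,R+1]$, as in \cite{BD}. The MLE is interior with probability $\varrho_n=P_0(\bar X_n\in K)\to1$. Conditionally on this event, the relative entropy of $Z_n$ from $Z$ is $a_n/\varrho_n-\log\varrho_n$.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:Lp}}
\label{sec:proof-Lp}
Fix an integer $1\le k<p/(p-1)$. Then $(k-1)(p-1)<1$, so there is an integer $M\ge2$ with
\begin{equation}\label{eq:M}
(8kM^{k-1})^{p-1}<M .
\end{equation}
For $m\ge2$, let $w_0=e_0=1/m$ and $M_j=M$. Define recursively $L_j=\lceil w_j^{-j-m}\rceil$ and $w_{j+1}=e_{j+1}$. Then
\[
h_je_j^{-\mu}\le w_j^{\,j+m+1-\mu},\qquad \frac{h_j}{r_j}=\frac{8M^k\sigma_j}{\delta_j}\le\frac{32M^k}{3^j},
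\]
so the sequence is admissible. By \eqref{eq:sigma}, $1/\sigma_j\le(8kM^{k-1})^j$. Apply Lemma~\ref{lem:embed} with $\eta=\varepsilon$ and $\lambda=1$. With $\Psi(y)=y^{p-1}$, the bound \eqref{eq:orlicz} becomes
\[
\sup_t\int q_t^p\le2^{p-1}+k\sum_{j\ge0}\frac{(8kM^{k-1})^{(j+1)(p-1)}}{M^j},
\]
which is finite by \eqref{eq:M}.

Carry this out for each of the finitely many $k<p/(p-1)$, with disjoint intervals $J$, and add the resulting functions $v^1$. The sum defines an $\varepsilon$-Gaussian model with $\sup_t\|q_t\|_p<\infty$. On the interval assigned to $k$, its score is that of the $k$th model. So $\mle_k$ lies in a null set for a set of samples of positive Lebesgue measure, and this set of samples has positive probability under every $P_{\theta_0}$. Since $\mle_k$ has no atoms, Theorem~\ref{thm:Lp} follows.

\subsection{Proof of Proposition~\ref{prop:converse}}
\label{sec:proof-converse}
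We may assume $\theta_0=0$. Constants $C$ depend only on the model and on $p$.

\subsubsection{Sums of Scores}
Let $\varphi_t$ be the characteristic function of $q_t$, and let $n_0=\lceil p/(p-1)\rceil\ge2$. The exponent conjugate to $n_0$ is at most $\min\{p,2\}$, so the Hausdorff--Young inequality gives $\sup_t\int|\varphi_t|^{n_0}<\infty$. For $n\ge n_0$, the sum $\sum_is_t(X_i)$ thus has, under $P_t$, a density bounded by $\Gamma_n(t)=\frac1{2\pi}\int|\varphi_t|^n$.

By \eqref{eq:subg}, $\varphi_t(\xi)=1-I(t)\xi^2/2+O(|\xi|^3)$ uniformly in $t$. So there is $\delta>0$ with $|\varphi_t(\xi)|\le e^{-\alpha\xi^2/4}$ for $|\xi|\le\delta$. For $|\xi|>\delta$, write $|\varphi_t(\xi)|=\int\cos(\xi y-y_0)q_t(y)\,\rmd y$ with a suitable $y_0$. The set $\{|y|>2\sqrt\beta\}$ has $q_t$-mass at most $1/4$. The set $\{|y|\le2\sqrt\beta:\cos(\xi y-y_0)>1-\eta\}$ has measure tending to zero with $\eta$, uniformly in $|\xi|>\delta$ and $y_0$. By H\"older's inequality, its $q_t$-mass is at most $1/4$ for some fixed $\eta>0$. Hence $|\varphi_t(\xi)|\le1-\eta/2$ for all $t$ and $|\xi|>\delta$. These bounds and dominated convergence show that, for $n\ge n_0$ and any $t_n\to0$,
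\begin{equation}\label{eq:llt}
\sup_t\Gamma_n(t)\le\frac C{\sqrt n},\qquad \sqrt n\,\Gamma_n(t_n)\to\frac1{\sqrt{2\pi I(0)}} .
\end{equation}

\subsubsection{The Density of the MLE}
Let $\mathcal H=\{t\le\mle_n\le t+h\}$ with $0<h\le1$, and let $Y(\theta)=-\frac1n\sum_is'_\theta(X_i)$. Suppose that $c_1\le Y\le c_2$ on the smallest interval containing $0$, $t$ and $t+h$. On $\mathcal H$, Taylor expansion at $\mle_n$ then gives
\begin{gather}
0\le\sum_is_t(X_i)\le nc_2h,\label{eq:window}\\
\prod_i\frac{f(X_i|0)}{f(X_i|t)}\le\exp\Big(-\frac{nc_1\mle_n^2}2+\frac{n\beta h^2}2\Big).\label{eq:tilt}
\end{gather}
We can always take $(c_1,c_2)=(\alpha,\beta)$. Changing measure from $P_0$ to $P_t$, we see that for $n\ge n_0$ the distribution function of $\mle_n$ is Lipschitz. Its density $\widehat p_n(t)=\limsup_{h\downarrow0}P_0(\mathcal H)/h$ satisfies
\begin{equation}\label{eq:envelope}
\widehat p_n(t)\le n\beta\,\Gamma_n(t)\,e^{-n\alpha t^2/2}.
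\end{equation}

Now fix $\eta>0$ and $n\ge2n_0$, and let $\mathcal B=\{|Y(t)-I(t)|>\eta\}$. Outside $\mathcal B$ we can take $c_1$ and $c_2$ to be $I(t)\mp(\eta+\beta|t|+\beta h)$. Split the sample into two halves. On $\mathcal B$, the average of $-s'_t(X_i)$ over one half differs from $I(t)$ by more than $\eta$, which has $P_t$-probability at most $C/(n\eta^2)$ by Chebyshev's inequality. Given that half, \eqref{eq:window} with $c_2=\beta$ has probability at most $C\sqrt n\,h$, by \eqref{eq:llt} applied to the other half. So $P_t(\mathcal H\cap\mathcal B)\le Ch/(\eta^2\sqrt n)$. With $\eta_t=\eta+\beta|t|$, \eqref{eq:window} and \eqref{eq:tilt} now yield
\begin{equation}\label{eq:sharp}
\widehat p_n(t)\le n(I(t)+\eta_t)\Gamma_n(t)e^{-n(I(t)-\eta_t)t^2/2}+\frac C{\eta^2\sqrt n}.
\end{equation}

Let $p_n$ be the density of $Z_n$, and put $t=z/\sqrt{nI(0)}$. By \eqref{eq:llt} and \eqref{eq:envelope}, $p_n(z)\le Ce^{-\alpha z^2/(2\beta)}$ for $n\ge n_0$. By \eqref{eq:llt} and \eqref{eq:sharp}, letting $n\to\infty$ and then $\eta\to0$, we get $\limsup_np_n(z)\le\phi(z)$ for every $z$. So $p_n\log^+(p_n/\phi)$ tends to zero pointwise and has an integrable bound independent of $n\ge n_0$. Its integral is at least $D(Z_n\|Z)$, and both claims follow.

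\section{Conclusion}
\label{sec:conclusion}
We have shown that, in smooth models close to the Gaussian location family, the relative entropy of the normalized MLE at a given parameter can be any positive sequence with at most exponential decay. This holds even when all the scores are nearly Gaussian in relative entropy. The integrability that suffices for sums, $L\log L$, must be raised to $L^p$ with $p>1$ for the MLE. In uniformly concave models, exactly $\lceil p/(p-1)\rceil$ observations are then needed to guarantee finite relative entropy.

Three questions remain open. We do not know whether a positive sequence with faster than exponential decay can occur. Corollary~\ref{cor} does not treat weights $\Psi$ whose growth exponent oscillates between zero and a positive value. Finally, we do not claim that our examples satisfy Assumption~3 of \cite{BD}, so the question of monotonicity under that assumption is not settled here.

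\end{document}
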